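# Null controllability with nonnegative densities of an age, space and two-sex structured population model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the nonlinear two-sex model of Simporé and Traoré, in which males are controlled in one region and females in another. We ask when the population can be driven to zero while both densities stay nonnegative. For the linear one-sex model this is impossible once the control misses a subdomain. With two sexes it can be possible, because it is enough to keep the sexes apart.

We assume that the controls lie in $L^q$, $1<q<\infty$, and act at all ages, that the uncontrolled region of each sex consists of finitely many Lipschitz domains (its *refuges*), and that each sex is fertile just below its last fertile age. We attach to the refuges a directed graph depending only on the geometry and on $q$. For bounded positive data, extinction with nonnegative densities is possible if and only if this graph has no cycle. The admissible times are exactly those exceeding the life span plus the weighted length of the longest path, and removals alone suffice. A Hardy-type integral decides each arrow for all but at most one value of $q$, and for every $q$ in the case of planar polygons with isolated contacts.

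**Key words:** two-sex population dynamics, null controllability, state constraint, minimal time, barriers.

**AMS subject classifications:** 93B05, 92D25, 35B51.

## 1 Introduction and main results

We study the following system, introduced in [1]:

$$
\begin{cases}
m_t+m_a-K_m\Delta m+\mu_m m=\chi_\omega v_m & \text{in } Q,\\
f_t+f_a-K_f\Delta f+\mu_f f=\chi_{\omega'} v_f & \text{in } Q,\\
m=f=0 & \text{on } \partial\Omega\times(0,A)\times(0,T),\\
m(x,a,0)=m_0,\quad f(x,a,0)=f_0 & \text{in } Q_A,\\
m(x,0,t)=(1-\gamma)N,\quad f(x,0,t)=\gamma N & \text{in } Q_T,\\
N=\int_0^A\beta(a,M)f\,da,\quad M=\int_0^A\lambda(a)m\,da & \text{in } Q_T.
\end{cases}\tag{1}
$$

The habitat $\Omega\subset\mathbb R^d$ is a bounded connected open set of class $C^2$, and $Q=\Omega\times(0,A)\times(0,T)$, $Q_A=\Omega\times(0,A)$, $Q_T=\Omega\times(0,T)$. The unknowns $m$ and $f$ are the male and female densities, $A$ is the life span, $K_m,K_f>0$ and $0<\gamma<1$. We fix $q\in(1,\infty)$ and take $v_m,v_f\in L^q(Q)$. The choice made in [1] is $q=2$.

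Our assumptions are the following.

**(H1)** The rates $\mu_m,\mu_f$ are nonnegative and belong to $L^1_{loc}([0,A))$.

**(H2)** The functions $\lambda\in C([0,A])$ and $\beta\in C([0,A]\times\mathbb R)$ are nonnegative and bounded, $\beta(a,0)=0$, and $|\beta(a,p)-\beta(a,p')|\le L|p-p'|$.

**(H3)** There are last fertile ages $A_m,A_f\in(0,A]$ and a number $0<\alpha<\min(A_m,A_f)$ such that

- $\lambda(a)=0$ for $a>A_m$, and $\lambda(a)>0$ for $A_m-\alpha<a<A_m$;
- $\beta(a,p)=0$ for $a>A_f$, and $\beta(a,p)>0$ for $A_f-\alpha<a<A_f$ and $p>0$.

**(H4)** We have $\omega=\Omega\setminus\bigcup_{D\in\mathcal R_m}\overline D$ and $\omega'=\Omega\setminus\bigcup_{D\in\mathcal R_f}\overline D$. Each of $\mathcal R_m$ and $\mathcal R_f$ is a nonempty finite family of connected Lipschitz open subsets of $\Omega$ with pairwise disjoint closures.

We call the members of $\mathcal R_m$ *male refuges* and those of $\mathcal R_f$ *female refuges*. Refuges may reach $\partial\Omega$, and refuges of opposite sexes may touch or overlap.

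The null controls of [1] are not required to keep the densities nonnegative. Our question is: *for which pairs $(\omega,\omega')$, and in which times, can the population be eradicated with $m,f\ge0$?* The answer uses the following notion.

**Definition 1.1.** Let $D,E$ be refuges of opposite sexes. A *fence from $D$ to $E$* is a function $\phi\in L^\infty(\Omega)$ such that

$$
\phi\ge0,\qquad \phi\not\equiv0\text{ in }D,\qquad \phi=0\text{ in }E,\qquad \Delta\phi\le C\phi+\chi_{\Omega\setminus D}\,g\ \text{ in }\mathcal D'(\Omega),
$$

for some $C\ge0$ and $g\in L^q(\Omega)$. We write $D\to E$ when there is **no** such fence.

As we shall see, $D\to E$ means that the inhabitants of $D$ cannot be kept out of $E$. The arrows form a directed graph on the refuges, which depends only on the geometry and on $q$. Put $A_D=A_m$ for a male refuge and $A_D=A_f$ for a female refuge, and define

$$
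T^*=A+\sup\{A_{D_0}+\dots+A_{D_{n-1}}\ :\ n\ge0,\ D_0\to D_1\to\dots\to D_n\}.
$$

Vertices may be repeated, so $T^*=\infty$ exactly when the graph has a directed cycle.

**Theorem 1.1.** *Assume (H1)–(H4). Let $m_0,f_0\in L^\infty(Q_A)$ be positive a.e., and let $T>0$. The following are equivalent.*

1. *There are $v_m,v_f\in L^q(Q)$ for which (1) has a solution with $m,f\ge0$ in $Q$ and $m(\cdot,\cdot,T)=f(\cdot,\cdot,T)=0$.*
2. *The same holds with $v_m\le0$ and $v_f\le0$.*
3. $T>T^*$.

*The implication $3\Rightarrow2$ holds for all nonnegative bounded data.*

In particular, releasing individuals never shortens the time. The second theorem computes the arrows. Let $\varphi_D>0$ be the principal Dirichlet eigenfunction of $-\Delta$ in $D$.

**Theorem 1.2.** *Assume (H4), let $D,E$ be refuges of opposite sexes, and set $H=\varphi_D/\operatorname{dist}(\cdot,E)^2$ in $D$.*

1. *If $H\notin L^q(D)$, then $D\to E$.*
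2. *If $H\in L^r(D)$ for some $r>q$, then $D\not\to E$.*

**Corollary 1.1.** *Assume (H1)–(H4).*

1. *If refuges of opposite sexes have disjoint closures, then $T^*=A$.*
2. *If a male and a female refuge overlap, or if $\omega\cap\omega'=\emptyset$, then $T^*=\infty$.*
3. *If all refuges are $C^2$ and $q\ge(d+1)/2$, then $T^*<\infty$ only in case 1. If the only refuges are two externally tangent balls and $q<(d+1)/2$, then $T^*=A$.*
4. *Let $d=2$ and let $D,E$ be polygonal refuges of opposite sexes with $\overline D\cap\overline E$ finite. Then $D\to E$ if and only if the interior angle of $D$ at some point of $\overline D\cap\overline E$ is at least $\dfrac{\pi q}{2(q-1)}$. Inside a side, the angle is $\pi$.*

It is pointed out in [1] that the two control regions may be disjoint. By item 2, under our assumptions every null control of positive data from such regions makes a density negative somewhere.

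**Example 1.1.** Let $d=q=2$ and $A_m=A_f=A$, and let $\Omega$ be a large disc. If the tip of a triangle $E$ touches the inside of a side of a triangle $D$, then $D\to E$ and $E\not\to D$.

- Take $n\ge2$ triangles of alternating sexes, the $j$-th with vertices $(j,\pm1)$ and $(j+1,0)$. The graph is a path and $T^*=nA$.
- In $\mathbb C$, let $D_0$ have vertices $\frac12,\frac32,i$, and take $D_j=i^jD_0$, $0\le j\le3$, with alternating sexes. The graph is a cycle, so eradication is impossible. If any one of the four refuges is removed, then $T^*=3A$.

The obstruction is therefore global, and no single contact point is responsible for it. For $q<2$ both configurations have $T^*=A$.

The closest earlier work is that of Hegoburu and Aniţa [2]. Using comparison and feedback, they obtain null controllability with nonnegative states for one-sex models without diffusion. They also show that it fails for the linear diffusive model when the control misses part of the habitat. Positivity-preserving control towards positive targets is studied in [3, 4, 5, 6], and waiting times caused by positivity for the heat equation in [7]. Positivity constraints are named as a future direction in [8], for the version of (1) without space variable. There the mechanism used here, spatial separation of the sexes, does not exist. We know of no earlier criterion for exact extinction with nonnegative densities in a diffusive population where each sex has an uncontrolled region.

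Under the state constraint we work with barriers instead of observability inequalities. As in [1, 5], we follow each cohort along its characteristic. The main step shows that a cohort living in $D$ can be kept out of $E$, even briefly, exactly when a fence exists. The refuges are then closed to births one after another, in the order given by the graph. For Theorem 1.2 we borrow the ideas of pointwise Hardy inequalities [9] and strong barriers [10]. The limit $\pi/2$ of our critical angle as $q\to\infty$ is the threshold for persistence of corners in Hele-Shaw flow [11].

Section 2 treats the equation of a single cohort. Theorem 1.1 is proved in Section 3, and Theorem 1.2 and its corollary in Section 4.

## 2 Barriers for an auxiliary heat equation

### 2.1 Cohorts and known estimates

Let $\pi_m(a)=\exp(-\int_0^a\mu_m)$ and $s^+=\max(s,0)$. For a birth date $s\in(-A,T)$, define

$$
m^s(x,t)=\frac{\pi_m(s^+-s)}{\pi_m(t-s)}\,m(x,t-s,t),\qquad s^+\le t\le T,\quad t<s+A.
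$$

The quotient is at least $1$ and is locally bounded in $t<s+A$. The male equation becomes the Dirichlet problem

$$
\partial_tm^s-K_m\Delta m^s=\chi_\omega\frac{\pi_m(s^+-s)}{\pi_m(t-s)}v_m(x,t-s,t),\qquad
m^s(s^+)=\begin{cases}m_0(\cdot,-s),&s<0,\\(1-\gamma)N(\cdot,s),&s>0.\end{cases}\tag{2}
$$

We define $f^s$ likewise. A *solution* of (1) is a pair $m,f\in L^q(Q)$ such that, for a.e. $s$, the functions $m^s$ and $f^s$ are the mild solutions in $L^q(\Omega)$ of (2) and of its female analogue.

Fix $K>0$ and write $\mathcal L=\partial_t-K\Delta$. A *barrier* on $[t_0,t_1]$ is a bounded nonnegative $U\in C([t_0,t_1];L^1(\Omega))$ such that $\mathcal LU\ge-g$ in distributions, for some $0\le g\in L^q(\Omega\times(t_0,t_1))$. It is *free on* an open set $G\subset\Omega$ if $\mathcal LU\ge0$ in $G\times(t_0,t_1)$. We use three standard facts.

**(B1)** If $\mathcal LU_i\ge-g_i$ in an open set, with $g_i\geq0$, then $\mathcal L\min(U_1,U_2)\ge-g_1-g_2$ there. This is Kato's inequality, obtained by mollification.

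**(B2)** If $\mathcal LU\ge-g$ everywhere and $\mathcal LU\ge0$ in an open set $O$ of space-time, then $g$ may be replaced by $0$ on $O$. Indeed, $\mathcal LU+g$ is a nonnegative measure which dominates $g\chi_O$.

**(B3)** Let $0\le U\in C([t_0,t_1];L^1(G))$ satisfy $\mathcal LU+hU\ge0$ in $G\times(t_0,t_1)$, with $h$ bounded. Then $U$ dominates the Dirichlet solution in $G$ of $\mathcal Lu+hu=0$, $u(t_0)=U(t_0)$. This is the maximum principle, applied on an exhaustion of $G$.

We also recall the following estimates.

**Proposition 2.1.** *Let $D$ be a bounded connected Lipschitz open set, $\varphi=\varphi_D$ and $\delta=\operatorname{dist}(\cdot,\partial D)$.*

*(a) There are $c,\nu>0$ with $\varphi\ge c\delta^\nu$. If $0\le u_0\not\equiv0$, the Dirichlet heat semigroup of $D$ satisfies $e^{t\Delta_D}u_0\ge c'\varphi$, with $c'>0$ uniform for $t$ in compact subsets of $(0,\infty)$.*

*(b) For each $\kappa>0$ there is $C$ such that $\varphi(x)\le C\varphi(y)$ whenever $x,y\in D$ and $\delta(y)\ge\kappa|x-y|$.*

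*(c) In $D$ we have $|\nabla\varphi|+\varphi\ge c\varphi/\delta$, and $|\nabla^j\varphi|\le C\varphi/\delta^j$ for $j=1,2$.*

Part (a) is intrinsic ultracontractivity [12, Sections 3 and 9]. Parts (b) and (c) are the Carleson estimate, the boundary gradient estimate and the interior estimates for positive harmonic functions vanishing on a Lipschitz boundary [13, Chapter 11]. They are applied to $\varphi(x)e^{\sqrt{\Lambda_D}\,y}$, which is harmonic in $D\times\mathbb R$ when $\Lambda_D$ is the principal eigenvalue.

### 2.2 From barriers to controls

**Proposition 2.2.** *Let $U$ be a barrier on $[t_0,t_1]$ with $\mathcal LU\ge-g$. There are linear operators $S_U(t,s)$, $t_0\le s\le t\le t_1$, satisfying $0\le S_U(t,s)u_0\le e^{(t-s)K\Delta}u_0$ for bounded $u_0\ge0$, with the following property. If $0\le u_0\le C_0U(s)$, then $u(t)=S_U(t,s)u_0$ is the mild Dirichlet solution of $\mathcal Lu=w$, $u(s)=u_0$, for some $w$, and*

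$$0\le u\le C_0U,\qquad -C_0g\le w\le0.$$

*Proof.* Put

$$
g_n=\min(g,n),\qquad U_n(t)=U(t)+\frac1n+\int_{t_0}^te^{(t-r)K\Delta}(g-g_n)(r)\,dr,\qquad h_n=\frac{g_n}{U_n}.
$$

Then $U_n$ decreases to $U$, the sequence $h_n$ is nondecreasing, $0\le h_n\le n^2$, and $\mathcal LU_n+h_nU_n\ge0$.

Let $u_n$ be the Dirichlet solution of $\mathcal Lu_n+h_nu_n=0$, $u_n(s)=u_0$. For $u_0\ge0$ this sequence is nonnegative and nonincreasing. Its limit defines $S_U(t,s)u_0$, and we extend by linearity.

If $0\le u_0\le C_0U(s)$, then (B3) gives $u_n\le C_0U_n$, so $0\le h_nu_n\le C_0g$. A subsequence of $-h_nu_n$ converges weakly in $L^q$ to some $w$, and we pass to the limit in Duhamel's formula. ∎

Being monotone limits of evolution families, these operators preserve measurable dependence on $s$.

### 2.3 Barriers and fences

A fence may be very small near the boundary of its refuge, so its multiples need not dominate bounded data. The next lemma removes this difficulty.

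**Lemma 2.1.** *Let $R$ be a finite union of bounded Lipschitz domains with disjoint closures, let $\delta=\operatorname{dist}(\cdot,\partial R)$, and let $\nu,\tau>0$. There is a continuous $Z\ge0$ on $\mathbb R^d\times[0,\infty)$, with $Z$ and $\mathcal LZ$ bounded, such that*

$$
Z(\cdot,0)\ge1,\qquad Z=0\text{ for }t\ge\tau,\qquad \mathcal LZ\ge-C\delta^\nu\text{ in }R\times(0,\infty).
$$

*Proof.* We may assume that $\tau$ is small. There is $\kappa\in(0,1)$ such that, for $y\in\partial R$ and small $r$, the set $B(y,r)\setminus R$ contains a ball $B(z,\kappa r)$.

Let $\xi(x)=(1-|x|^2/16)_+^n$, where $(n-1)\kappa^2>8d$. Direct computation gives $\Delta\xi\ge0$ for $|x|\ge\kappa$, and $\Delta\xi\ge c>0$ for $\kappa\le|x|\le3$.

Take a maximal $r$-separated set $\{y_i\}\subset\partial R$, with corresponding centres $z_i$. The balls $B(z_i,4r)$ have bounded overlap. So, for a constant $C_1$ independent of $r$, the function

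$$W_r=C_1-\sum_i\xi\big((x-z_i)/r\big)$$

satisfies $1\le W_r\le C_1$ and $|\Delta W_r|\le Cr^{-2}$. If $x\in R$ and $\delta(x)<r$, then $|x-z_i|\ge\kappa r$ for all $i$ and $|x-z_i|\le3r$ for some $i$. Hence $-\Delta W_r(x)\ge cr^{-2}$.

Let $(\zeta_j)$ be a smooth partition of unity on $(0,\infty)$ with $\operatorname{supp}\zeta_j\subset(2^{-j-2},2^{-j})$ and $|\zeta_j'|\le C2^j$. For $0<\sigma\le\tau$, put $W(x,\sigma)=\sum_j\zeta_j(\sigma)W_{2^{-j}}(x)$. Then

$$
1\le W\le C_1,\quad |\partial_\sigma W|\le \frac C\sigma,\quad|\Delta W|\le \frac C{\sigma^2},\quad -\Delta W\ge \frac{c_1}{\sigma^2}\ \text{ in }R\cap\{\delta<\sigma\}.
$$

Set $k=Kc_1/(2C_1)$ and $\sigma=\tau-t$. Define $Z=e^{k/\tau-k/\sigma}W$ for $t<\tau$, and $Z=0$ afterwards. Then

$$
\mathcal LZ=e^{k/\tau-k/\sigma}\big(-k\sigma^{-2}W-\partial_\sigma W-K\Delta W\big).
$$

In $R\cap\{\delta<\sigma\}$ the bracket is at least $\frac12Kc_1\sigma^{-2}-C\sigma^{-1}$, which is nonnegative for small $\tau$. Everywhere we have $|\mathcal LZ|\le C\sigma^{-2}e^{-k/\sigma}\le C\sigma^\nu$, and this is at most $C\delta^\nu$ where $\delta\ge\sigma$. ∎

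If $\phi$ is a fence from $D$, then $e^{KCt}\phi$ is a barrier free on $D$. By (B3) and Proposition 2.1(a),

$$\phi\ge c\varphi_D\ge c'\delta^\nu\quad\text{in }D.\tag{3}$$

**Proposition 2.3.** *Let $D,E$ be refuges of opposite sexes. Suppose that $0\le u\in C([t_0,t_1];L^q(\Omega))$, with $t_0<t_1$, satisfies $\mathcal Lu\in L^q$ and*

$$\mathcal Lu=0\text{ in }D\times(t_0,t_1),\qquad u(t_0)\not\equiv0\text{ in }D,\qquad u=0\text{ in }E\times(t_0,t_1).$$

*Then there is a fence from $D$ to $E$.*

*Proof.* Translate the interval to $[0,3\tau]$. The function $V=\min(u,1)$ is a barrier free on $D$. By (B3) and Proposition 2.1(a), $V\ge c\delta^\nu$ in $D$ for $\tau\le t\le3\tau$.

Take $Z$ from Lemma 2.1 with $R=D$. For large $C'$, the barrier $Z(t)+C'tV(\tau+t)$ is free on $D$ for $0\le t\le\tau$. Therefore so is

$$U(t)=\min\{V(2\tau+t),\ Z(t)+C'tV(\tau+t)\}.$$

Moreover $U=0$ in $E$, $U(0)=V(2\tau)$, and $U(\tau)\le C'\tau\,U(0)$.

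By (B2), $\mathcal LU\ge-g$ with $g=0$ in $D$. Choose $k\ge0$ with $e^{k\tau}\ge C'\tau$, and put $\phi=\int_0^\tau e^{-kt}U\,dt$. Integration in time gives

$$
K\Delta\phi\le k\phi+e^{-k\tau}U(\tau)-U(0)+\int_0^\tau g\,dt\le k\phi+\int_0^\tau g\,dt .
$$

Finally $\phi=0$ in $E$, and $\phi\not\equiv0$ in $D$ because $U$ is continuous in time and $U(0)>0$ in $D$. ∎

Conversely, fences allow a refuge to be closed in an arbitrarily short time.

**Proposition 2.4.** *Let $E$ be a refuge, let $K$ be the diffusion coefficient of the opposite sex, and let $0<\tau<t_E<T$. There are functions $X_E(x,t)$ and $Y_E(x)$ with values in $[0,1]$ such that:*

*(a) $X_E$ is a barrier on $[0,T]$, equal to $1$ for $t\le t_E-\tau$, and free on every refuge $D$ of the opposite sex with $D\not\to E$;*

*(b) $Y_E$ is a barrier for every diffusion coefficient, $Y_E=0$ in $E$, and $Y_E=1$ in the other refuges of the same sex as $E$;*

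*(c) $X_E(\cdot,t)\le Y_E$ for $t\ge t_E$.*

*Proof.* Let $\mathcal F$ be the family of refuges $D$ named in (a), let $R$ be their union, and let $\phi_D$ be a fence from $D$ to $E$. Choose a smooth $\zeta_D\ge0$ equal to $\|\phi_D\|_\infty$ on $D$ and to $0$ on the other members of $\mathcal F$. Put

$$\psi=\sum_{D\in\mathcal F}\min(\phi_D,\zeta_D).$$

By (B1), $\Delta\psi$ is bounded above by an $L^q$ function. Also $\psi=0$ in $E$, and $\psi=\phi_D$ in each $D\in\mathcal F$. Thus $\Delta\psi\le C\psi$ in $R$ and, by (3), $\psi\ge c\delta^\nu$ in $R$.

Take $Z$ from Lemma 2.1. If $\mathcal F$ is empty, take $\psi=0$ and $Z=(1-t/\tau)_+$. For large $C'$, the barrier $Z+C'te^{KCt}\psi$ is free on $R$. Define $X_E=1$ up to time $t_E-\tau$, and

$$X_E(t_E-\tau+t)=\min\{1,\ Z(t)+C'te^{KCt}\psi\},\qquad t\ge0.$$

The two pieces agree at the junction, so (a) holds.

Finally let $Y_E=\min\{1,\ C'Te^{KCT}\psi+\zeta\}$, where $\zeta\ge0$ is smooth, equal to $0$ on $E$ and to $1$ on the other refuges of its sex. This gives (b) and (c). ∎

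## 3 Proof of Theorem 1.1

The implication $2\Rightarrow1$ is trivial.

### 3.1 Necessity of the time condition

Let $(m,f)$ be as in statement 1. Call a nonempty open interval $J\subset(0,T)$ *barren* for a refuge $E$ if $N=0$ a.e. in $E\times J$. Let $b_E$ be the infimum of the left endpoints of these intervals, with $b_E=T$ if there are none.

**Step 1: $b_E>0$.** Duhamel's formula for (2) shows that $m(t)\to m_0$ and $f(t)\to f_0$ in $L^1(Q_A)$ as $t\to0$. Indeed, the controls and the newborns contribute at most the integrals of $|v_m|+|v_f|$ and of $N$ up to time $t$. By (H2),

$$N(t)\longrightarrow\int_0^A\beta\Big(a,\int_0^A\lambda m_0\Big)f_0\,da\quad\text{in }L^1(\Omega).$$

The limit is positive a.e. by (H3). So $N(t)\not\equiv0$ in $E$ for all small $t$.

**Step 2: $b_E\le T-A$.** Call a cohort of the sex of $E$ *resident in $E$* if its initial value in (2) is not identically zero in $E$. Every subinterval of $(-A,b_E)$ contains a set of positive measure of birth dates of resident cohorts. This follows from the positivity of the data and the definition of $b_E$.

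A resident cohort is nonnegative and is not controlled in $E$. By (B3), it is positive in $E$ for the rest of its life. If $b_E>T-A$, those born in $(T-A,b_E)$ are still present at time $T$, a contradiction.

The same observation gives the following property.

**(P)** If $0<t<b_E+A_E$, a set of positive measure of cohorts resident in $E$ have age in $(A_E-\alpha,A_E)$ at time $t$.

**Step 3: if $D\to E$, then $b_E\ge b_D+A_D$.** Suppose not. Since $b_E<T$, there is an interval $J$, barren for $E$, with

$$J\subset\big(0,\ \min(b_D+A_D,\ b_E+A_E)\big).$$

- If $E$ is female, (P) gives $\int_{A_f-\alpha}^{A_f}f\,da>0$ a.e. in $E\times J$. As $N=0$ there, (H3) forces $M=0$. Hence $m=0$ in $E\times(A_m-\alpha,A_m)\times J$.
- If $E$ is male, (P) gives $M>0$ a.e. in $E\times J$. Hence $f=0$ in $E\times(A_f-\alpha,A_f)\times J$.

In both cases the density of the sex of $D$ vanishes a.e. in $E\times(A_D-\alpha,A_D)\times J$.

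Fix $t_0\in J$. By (P) for $D$ and Fubini's theorem, some cohort resident in $D$ solves its equation with an $L^q$ right-hand side and vanishes in $E$ during an interval $[t_0,t_1]$, $t_1>t_0$. Proposition 2.3 gives a fence from $D$ to $E$, contradicting $D\to E$.

**Step 4: conclusion.** For every path $D_0\to\dots\to D_n$, the three steps give

$$T-A\ge b_{D_n}\ge b_{D_0}+\sum_{i<n}A_{D_i}>\sum_{i<n}A_{D_i}.$$

So there is no cycle. There are then finitely many paths, and $T>T^*$. ∎

### 3.2 Construction of the controls

Let $T>T^*$, and let $m_0,f_0$ be nonnegative and bounded by $F>0$.

**Step 1: closing times.** For a refuge $E$, let $\ell(E)$ be the largest value of $\sum_{i<n}A_{D_i}$ over paths ending at $E$. Let $n(E)$ be the largest number of arrows in a path ending at $E$. Put $t_E=\ell(E)+(n(E)+2)\tau$. For small $\tau>0$,

$$
t_E+A\le T-\tau\ \text{ for all }E,\qquad\quad t_D+A_D\le t_E-\tau\ \text{ whenever }D\to E.\tag{4}
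$$

Take $X_E,Y_E$ from Proposition 2.4, and put $X_0(t)=\min\{1,(T-t)/\tau\}$. Let $X$ be the minimum of $X_0$ and of the $X_E$ over all refuges of both sexes.

**Step 2: a barrier for each cohort.** For the male cohort born at time $s$, define

$$
U^s=\min\{X_0,\ Y_D\ (D\in\mathcal R_m,\ t_D\le s)\},\qquad V^s=\min\{U^s,\ X_E\ (E\in\mathcal R_f)\}.
$$

These are barriers for $K=K_m$, and only finitely many distinct ones occur as $s$ varies. By Proposition 2.4,

$$V^s(0)=1\ \text{ if }s<0,\qquad V^s(s)\ge X(s)\ \text{ if }s>0.\tag{5}$$

Fix a male refuge $D$. Each $Y_{D'}$, $D'\in\mathcal R_m$, is constant in $D$. By (4), $X_0=1$ for $t<t_D+A$. Each $X_E$, $E\in\mathcal R_f$, is free on $D$ if $D\not\to E$, and equals $1$ for $t<t_D+A_m$ if $D\to E$.

By (B1) and (B2), there are therefore nonnegative $g_1,g_2\in L^q(Q_T)$, independent of $s$, with $\mathcal LU^s\ge-g_1$ and $\mathcal LV^s\ge-g_2$, such that for every $D\in\mathcal R_m$

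$$
g_1=0\ \text{ in }D\times(0,t_D+A),\qquad g_2=0\ \text{ in }D\times(0,t_D+A_m).\tag{6}
$$

The female barriers are defined by exchanging the sexes.

**Step 3: the system with prescribed births.** Write $\bar\beta=\|\beta\|_\infty$ and $k=\max\{\bar\beta,\ L\|\lambda\|_\infty AFe^{\bar\beta T}\}$. Let $\mathcal K$ be the set of $N\in L^1(Q_T)$ such that

$$0\le N(x,t)\le\min\{AF\bar\beta e^{\bar\beta t},\ Fe^{k(t+A)}X(x,t)\}.$$

It is closed and contains $0$.

Given $N\in\mathcal K$, start $m^s$ from the datum in (2). Let it evolve by $S_{V^s}$ while its age is below $A_m$, and by $S_{U^s}$ afterwards. By (5) and the inequality $V^s\le U^s$, Proposition 2.2 applies in both stages with $C_0=Fe^{k(s+A)}$. It gives

$$
0\le m^s\le Fe^{k(s+A)}U^s,\qquad m^s\le Fe^{k(s+A)}V^s\ \text{ for }t<s+A_m,\tag{7}
$$

and $\mathcal Lm^s=w^s$ with $-Fe^{k(T+A)}(g_1+g_2)\le w^s\le0$.

The source $w^s$ vanishes in every male refuge $D$. For $s<t_D$ this follows from (6). For $s\ge t_D$ we have $U^s=0$ in $D$, so $m^s=0$ and $w^s=0$ there.

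Thus (2) holds with a control $v_m\le0$, and $v_m\in L^q(Q)$ because the quotient in (2) is at least $1$. The females are treated in the same way. Since $X_0(T)=0$, both densities vanish at time $T$.

**Step 4: the fixed point.** Set $\mathcal TN=\int_0^A\beta(a,M)f\,da$. The operators of Proposition 2.2 are contractions in $L^\infty$, so

$$
\int_0^Af\,da\le AF+\int_0^tAF\bar\beta e^{\bar\beta s}\,ds=AFe^{\bar\beta t}.\tag{8}
$$

Hence $0\le\mathcal TN\le AF\bar\beta e^{\bar\beta t}$. Using $\beta(a,M)\le\min(LM,\bar\beta)$, then (8), and then (7) for both sexes, we also obtain

$$
\mathcal TN\le k\min\Big\{\int_0^{A_m}m\,da,\ \int_0^{A_f}f\,da\Big\}\le kX\int_{-\infty}^tFe^{k(s+A)}\,ds=Fe^{k(t+A)}X.
$$

So $\mathcal T$ maps $\mathcal K$ into itself.

The same operators are linear, independent of $N$, and contractions in $L^1$. With (8) and (H2), this gives

$$
\|\mathcal TN_1(t)-\mathcal TN_2(t)\|_{L^1(\Omega)}\le2k\int_0^t\|N_1(s)-N_2(s)\|_{L^1(\Omega)}\,ds .
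$$

A power of $\mathcal T$ is therefore a contraction of $\mathcal K$. The fixed point of $\mathcal T$ yields a nonnegative solution of (1), with nonpositive controls, which vanishes at time $T$. This proves $3\Rightarrow2$. ∎

## 4 Proof of Theorem 1.2

We write $\varphi=\varphi_D$ and $\delta=\operatorname{dist}(\cdot,\partial D)$.

### 4.1 Proof of Theorem 1.2-(1)

Suppose that $\phi$ is a fence from $D$ to $E$. We show that $H\in L^q(D)$. By (3), $D\cap E=\emptyset$. Since $\phi$ is bounded, $\Delta\phi\le g$ for some $0\le g\in L^q(\Omega)$, which we extend by zero.

Let $\langle\cdot\rangle_B$ denote the mean over $B$. For smooth functions,

$$\frac{d}{dr}\langle\phi\rangle_{B(z,r)}=\frac1{2r}\big\langle(r^2-|\cdot-z|^2)\Delta\phi\big\rangle_{B(z,r)}.$$

After mollification, this gives

$$
\langle\phi\rangle_{B(z,2s)}\le\langle\phi\rangle_{B(z,s)}+Cs^2\langle g\rangle_{B(z,2s)}\qquad\text{whenever }B(z,3s)\subset\Omega.\tag{9}
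$$

Let $x\in D$ and $\rho=\operatorname{dist}(x,E)>0$. The constants below do not depend on $x$. Since $D$ and $E$ are Lipschitz, there are $y,y'\in B(x,2\rho)$ with $B(y,\kappa\rho)\subset D$ and $B(y',\kappa\rho)\subset E$.

Join $y'$ to $y$ by a Harnack chain in $\Omega$. That is, take points $y'=y_0,\dots,y_n=y$ and a radius $s=\kappa'\rho\le\kappa\rho/2$ such that

$$n\le n_0,\qquad |y_{i+1}-y_i|\le s,\qquad B(y_i,3s)\subset\Omega.$$

We have $\phi=0$ in $B(y_0,s)$ and $B(y_{i+1},s)\subset B(y_i,2s)$. All these balls lie in $B(x,C\rho)$. Iterating (9) gives

$$\langle\phi\rangle_{B(y,s)}\le C\rho^2\,\mathcal Mg(x),$$

where $\mathcal M$ is the Hardy–Littlewood maximal operator.

By Proposition 2.1(b) and (3), $\varphi(x)\le C\langle\phi\rangle_{B(y,s)}$. Hence $H\le C\mathcal Mg$, and $\mathcal Mg\in L^q$ because $q>1$. ∎

### 4.2 Proof of Theorem 1.2-(2)

The hypothesis forces $D\cap E=\emptyset$. Put $\Gamma=\overline D\cap\overline E$ and $\rho=\operatorname{dist}(\cdot,D)+\operatorname{dist}(\cdot,E)$. In $D$ we have $\delta\le\rho$ and $H=\varphi/\rho^2$.

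**Step 1: a strict supersolution.** Let $\psi=\varphi^{1-\eta}$ with $0<\eta<1$. Then

$$\psi\rho^{-2}=H^{1-\eta}\rho^{-2\eta}\le(1+H)\delta^{-2\eta}.$$

Since $H\in L^r(D)$ and $\delta^{-1/2}\in L^1(D)$, Hölder's inequality lets us fix $\eta$ so small that

$$\psi\rho^{-2}\in L^q(D).\tag{10}$$

By Proposition 2.1(c),

$$
-\Delta\psi=(1-\eta)\varphi^{-1-\eta}\big(\Lambda_D\varphi^2+\eta|\nabla\varphi|^2\big)\ge c_\eta\frac{\psi}{\delta^2},\qquad|\nabla^j\psi|\le C\frac\psi{\delta^j}\quad(j=1,2).\tag{11}
$$

**Step 2: stretching it into the gap.** Let $\tilde d_D,\tilde d_E$ be regularized distances to $\overline D,\overline E$ [14, Chapter VI]. A suitable multiple $\tilde\rho$ of $(\tilde d_D^{\,3}+\tilde d_E^{\,3})^{1/3}$ is $C^2$ outside $\Gamma$, with $c\rho\le\tilde\rho\le\rho$ and $|\nabla^j\tilde\rho|\le C\rho^{1-j}$ for $j=1,2$.

Patching the axes of the interior cones of $D$ gives a smooth compactly supported vector field $e$, with $|e|\le1$, such that $B(x+te(x),ct)\subset D$ for all $x\in\overline D$ and all small $t>0$. Define

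$$\Theta(x)=x+\varepsilon\tilde\rho(x)e(x).$$

For small $\varepsilon$, this is a bi-Lipschitz map of $\mathbb R^d$, and outside $\Gamma$

$$|\nabla\Theta-I|\le C\varepsilon,\qquad|\nabla^2\Theta|\le C\varepsilon/\rho,\qquad\rho/2\le\rho\circ\Theta\le2\rho.$$

It maps $\overline D\setminus\Gamma$ into $D$, with $\delta\circ\Theta\ge c\varepsilon\rho$ there. It maps $E$ outside $\overline D$, because $|\Theta(x)-x|<\operatorname{dist}(x,D)$ for $x\in E$.

On $\Theta^{-1}(D)$ we have $\delta\circ\Theta\le2\rho$. The chain rule and (11) therefore give

$$\Delta(\psi\circ\Theta)\le(-c_\eta+C\varepsilon)\,(\psi\delta^{-2})\circ\Theta.$$

We fix $\varepsilon$ so small that the right-hand side is nonpositive.

**Step 3: cutting off.** Let $\tilde\delta$ be a regularized distance to $\mathbb R^d\setminus D$. For some $c_2>0$ we have $(\tilde\delta\circ\Theta)/\tilde\rho\ge2c_2$ in $D$. Take a smooth $\zeta:\mathbb R\to[0,1]$, equal to $0$ below $c_2$ and to $1$ above $2c_2$. Set

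$$\phi=\zeta\Big(\frac{\tilde\delta\circ\Theta}{\tilde\rho}\Big)\,\psi\circ\Theta\quad\text{in }\Theta^{-1}(D),\qquad\phi=0\ \text{ elsewhere}.$$

This function is bounded, nonnegative and $C^2$ outside $\Gamma$. It vanishes in $E$, and it is positive and superharmonic in $D$. On its support $\delta\circ\Theta$ is comparable to $\rho$, so outside $\Gamma$

$$\rho^{-2}\phi+\rho^{-1}|\nabla\phi|+|\nabla^2\phi|\le C\,(\chi_D\psi\rho^{-2})\circ\Theta=:G.$$

By (10), $G\in L^q$.

The functions $\phi_n=\zeta(n\tilde\rho)\phi$ are $C^2$, satisfy $|\nabla^2\phi_n|\le CG$, and converge boundedly to $\phi$. Hence the distribution $\Delta\phi$ belongs to $L^q$. Since $\Delta\phi\le0$ in $D$, the function $\phi$ is a fence. ∎

### 4.3 Proof of Corollary 1.1

**1.** A smooth nonnegative function equal to $1$ on $D$ and to $0$ on $E$ is a fence. So there are no arrows.

**2.** In both cases some ball $B\subset\Omega$ meets a male refuge $D$ and a female refuge $E$, and lies in $\overline D\cup\overline E$. For overlapping refuges this is clear. If $\omega\cap\omega'=\emptyset$, the closed refuges cover $\Omega$. By connectedness some $\overline D\cap\overline E$ contains a point of $\Omega$, and we take a small ball around it.

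Suppose that $\phi$ is a fence from $D$ to $E$. The barrier $e^{KCt}\phi$ is free on $D\cup E$, which has full measure in $B$. By (B2) it is free on $B$. It is positive in $B\cap D$ by (3), hence in all of $B$ by (B3). This contradicts $\phi=0$ in $E$. By symmetry, $D\to E\to D$.

**3.** By item 2, it suffices to consider disjoint $C^2$ refuges $D,E$ touching at a point. They are tangent there. Take this point as origin, with the $x_d$-axis along the inner normal of $D$.

By Hopf's lemma, $\varphi$ is comparable to $\delta$. So $H\ge c/x_d$ on a region $\{C|x'|^2<x_d<c\}\subset D$. The integral $\int_0^c x_d^{(d-1)/2-q}\,dx_d$ diverges for $q\ge(d+1)/2$. Theorem 1.2 and symmetry then give $D\to E\to D$.

For two tangent balls we also have $H\le C/x_d$ and $D\subset\{|x'|^2<Cx_d\}$. Thus $H\in L^r(D)$ for all $r<(d+1)/2$, and there is no arrow when $q<(d+1)/2$.

**4.** The function $H$ is bounded away from the contact points. Let $z$ be a contact point at which $D$ has angle $\theta$, and let $\vartheta\in(0,\theta)$ be the polar angle at $z$. Near $z$ in $D$, the distance $\operatorname{dist}(x,E)$ is comparable to $|x-z|$. By separation of variables, $\varphi$ is comparable to $|x-z|^{\pi/\theta}\sin(\pi\vartheta/\theta)$.

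So $H$ is in $L^r$ near $z$ exactly when $(\pi/\theta-2)r>-2$, that is, when $\theta<\pi r/(2(r-1))$. This condition is open in $r$, so Theorem 1.2 decides every $q$. ∎

**Remark 4.1.** The necessity of $T>T^*$ also applies to controls restricted to age windows as in [1], since these are particular $L^q$ controls. Our construction uses all ages, and we do not determine the minimal time for smaller windows. For general Lipschitz refuges, Theorem 1.2 leaves open the case where $H\in L^q(D)$ but $H\notin L^r(D)$ for every $r>q$. Theorem 1.1 holds in that case too, with the arrow given by Definition 1.1.
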